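# Weak Cluster Points of Two Split Common Fixed-Point Algorithms without Prior Knowledge of Operator Norms: Counterexamples and Sharp Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces, and let $U_i$, $T_j$ be quasi-nonexpansive mappings with $U_i-I$, $T_j-I$ demiclosed at the origin. We consider the problem, assumed consistent, to

$$\text{find }\ x\in\cap_{i=1}^pF(U_i),\quad y\in\cap_{j=1}^rF(T_j)\quad\text{with}\quad Ax=By.\tag{1}$$

Zhao and He [Filomat 31 (2017), 559–573] stated that their Parallel Algorithm 2 and Cyclic Algorithm 2 converge weakly to a solution. We show that both statements fail in infinite dimensions: for every $L>1$ there are $L$-Lipschitz mappings for which the iterates converge weakly to a non-solution. We then determine what is true for stepsizes with an arbitrary nonincreasing relative safety margin $\mu$. The iterates converge weakly to a solution if $A(H_1)+B(H_2)$ is closed or $\inf\mu>0$. Some weak cluster point is a solution if the spectrum of $AA^*+BB^*$ has arbitrarily large relative gaps near $0$ or $\int_1^\infty\sqrt{\mu(t)}\,dt/t=\infty$. Both criteria are exact whenever $B=A$ has an infinite-dimensional kernel. For $L$-Lipschitz mappings we also find the best constant in a bound for the fixed-point residual of weak cluster points. It vanishes at $L=1$, so the two statements do hold for nonexpansive mappings.

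*2020 Mathematics Subject Classification.* Primary 47H09, 47J25; Secondary 47H10.

*Keywords.* Split common fixed-point problem, quasi-nonexpansive mapping, self-adaptive stepsize, weak convergence, counterexample, Hilbert space.

## 1. Introduction

All Hilbert spaces in this paper are real. We write $I$ for the identity and $F(T)$ for the fixed-point set of a mapping $T$.

The split feasibility problem of Censor and Elfving [4] asks for $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed convex sets. Byrne [2] solved it by the CQ algorithm, and Censor and Segal [5] replaced the sets by fixed-point sets. Moudafi [9] introduced the constraint $Ax=By$. The simultaneous method of Moudafi and Al-Shemas [10] applies the mappings to

$$u_k=x_k-\gamma_kA^*(Ax_k-By_k),\qquad v_k=y_k+\gamma_kB^*(Ax_k-By_k),\tag{2}$$

with stepsizes that depend on $\|A\|$ and $\|B\|$.

López et al. [8] removed the operator norm from the CQ algorithm; see Cegielski, Reich and Zalas [3] for the later theory. For (2), this idea leads to stepsizes below

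$$\tau_k=\frac{2\|Ax_k-By_k\|^2}{\|A^*(Ax_k-By_k)\|^2+\|B^*(Ax_k-By_k)\|^2}.\tag{3}$$

The usual hypothesis, as in [3, 8], corresponds to a fixed *relative* margin, $\sup_k\gamma_k/\tau_k<1$. Zhao and He [13] required only an *additive* margin,

$$\epsilon<\gamma_k<\tau_k-\epsilon.\tag{4}$$

They proposed two parallel and two cyclic algorithms for (1). Their Algorithms 1 average $U_i(u_k)$ with $u_k$, while their Algorithms 2 average it with $x_k$. Theorems 3.4 and 3.6 of [13] assert that Algorithms 2 converge weakly to a solution under (4).

The examples of Genel and Lindenstrauss [6], Hundal [7], and Bauschke and Tung [1] show that fixed-point iterations need not converge strongly. In those examples the weak limit is still a solution. We show that under (4) even this can fail, and we find how much margin is needed to prevent it.

By a *margin* we mean a nonincreasing function $\mu:(0,\infty)\to(0,\frac12]$. For $\epsilon>0$ we study the rule

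$$\epsilon<\gamma_k<(1-\mu(\tau_k))\tau_k.\tag{5}$$

Rule (4) is the case $\mu(t)=\min\{\frac12,\epsilon/t\}$. Let $\Sigma$ be the spectrum of $AA^*+BB^*$ together with $0$. We call $\Sigma$ *thick* if, for some $q\in(0,1)$, it meets $[qs,s]$ for all sufficiently small $s>0$. We say that $(\Sigma,\mu)$ is of

- *type I* if $0$ is isolated in $\Sigma$ (equivalently, $A(H_1)+B(H_2)$ is closed) or $\inf\mu>0$;
- *type III* if $\Sigma$ is thick and
$$\int_1^\infty\sqrt{\mu(t)}\,\frac{dt}{t}<\infty;\tag{6}$$
- *type II* otherwise.

Under the hypotheses of [13] on the mappings and weights, we prove the following for Algorithms 2. The last column concerns $B=A$ with $\dim\ker A=\infty$.

| Type | Always true | Can occur |
|---|---|---|
| I | Weak convergence to a solution | |
| II | Exactly one weak cluster point is a solution; strong convergence for semi-compact mappings | No weak limit |
| III | Weak cluster points satisfy $Ax=By$ | Weak convergence to a non-solution, even for semi-compact mappings |

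The examples have prescribed weak cluster sets, and their Lipschitz constant can be any $L>1$. For $L$-Lipschitz mappings we bound the fixed-point residual of each weak cluster point by $2\sqrt{(L^2-1)/(L^2+3)}$ times the initial distance to the solution set, and we show that this constant is best possible.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The set of weak cluster points of $\{x_k\}$ is $\omega_w(x_k)$, and the solution set of (1) is $\Gamma$. Let $T:H\to H$.

- $T$ is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-z\|\le\|x-z\|$ for $x\in H$, $z\in F(T)$.
- $T-I$ is *demiclosed at the origin* if $x_k\rightharpoonup x$ and $Tx_k-x_k\to0$ imply $Tx=x$.
- $T$ is *semi-compact* if every bounded sequence with $Tx_k-x_k\to0$ has a strongly convergent subsequence.

A *weak continuum* is a nonempty, separable, weakly compact and weakly connected set. We denote by $P_t$ the projection onto the closed ball of radius $t\ge0$ about the origin. Both $P_t$ and $I-P_t$ are nonexpansive, and $\|P_tx-P_sx\|\le|t-s|$. For convex combinations we have

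$$\Big\|\sum_mt_mx_m\Big\|^2=\sum_mt_m\|x_m\|^2-\sum_{m<n}t_mt_n\|x_m-x_n\|^2.\tag{7}$$

**Example 2.1.** (cf. [1]) Let $e(s)\in L^2(\mathbb R)$ be the function $x\mapsto(4/\pi)^{1/4}\exp(-2(x-s)^2)$. This is a smooth curve of unit vectors whose derivatives have constant norms, and $e(s)\rightharpoonup0$ as $s\to\infty$. Since $\langle e(s),e(t)\rangle=\exp(-(s-t)^2)$,

$$\|e(s)-e(t)\|\ge\min\{1,|s-t|\}.\tag{8}$$

Every infinite-dimensional Hilbert space contains a copy of this curve.

**Lemma 2.2.** (Kirszbraun–Valentine [12]) *An $\eta$-Lipschitz mapping from a subset of a Hilbert space into a Hilbert space has an $\eta$-Lipschitz extension to the whole space.*

**Lemma 2.3.** *Let $E:H\to H$ be $\eta$-Lipschitz, with $E0=0$ and $\eta\le\frac12$. Then $b\mapsto P_{\|b\|}(b+Eb)$ is $(1+6\eta)$-Lipschitz.*

*Proof.* Put $\psi(b)=\|b+Eb\|-\|b\|$. The mapping equals $(I-P_{\max\{\psi(b),0\}})(b+Eb)$, so it suffices to show that $\psi$ is $5\eta$-Lipschitz. Clearly $|\psi(b)-\psi(0)|\le\eta\|b\|$. Let $0<\|b'\|\le\|b\|$ and $v=Eb'$. Then

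$$|\psi(b)-\psi(b')|\le\eta\|b-b'\|+\left|\int_0^1\Big\langle\frac{b+tv}{\|b+tv\|}-\frac{b'+tv}{\|b'+tv\|},v\Big\rangle dt\right|.$$

The two unit vectors differ by at most $2\|b-b'\|/\|b+tv\|\le4\|b-b'\|/\|b\|$, and $\|v\|\le\eta\|b\|$. □

**Lemma 2.4.** *(i) If $\{z_k\}$ is bounded and $z_{k+1}-z_k\to0$, then $\omega_w(z_k)$ is a weak continuum.*

*(ii) Let $K$ be a weak continuum and $o\in K$. There is a sequence $\{c_n\}_{n\ge0}\subset K$, made of consecutive finite blocks that begin and end with $o$, such that $c_{n+1}-c_n\rightharpoonup0$ and $\omega_w(c_n)=K$.*

*Proof.* Both facts are classical. In a separable Hilbert space with orthonormal basis $\{e_i\}$, the metric $\sum_i2^{-i}|\langle x-y,e_i\rangle|$ induces the weak topology on closed balls, which are compact in it. We use this metric.

(i) Suppose $\omega_w(z_k)$ splits into two nonempty compact sets at distance $3t>0$. Then infinitely many $z_k$ are at distance at least $t$ from both. This gives a further cluster point, a contradiction.

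(ii) By compactness and connectedness, there is a finite sequence in $K$ from $o$ to $o$ that has steps shorter than $1/j$ and contains a $1/j$-net of $K$. Take it as the $j$th block. □

## 3. Weak Cluster Points of the Algorithms

We assume throughout that $\Gamma\ne\emptyset$, that all $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$ are quasi-nonexpansive, and that all $U_i-I$ and $T_j-I$ are demiclosed at the origin.

### 3.1. Parallel and Cyclic Algorithms

Let $\Omega=\{k:Ax_k\ne By_k\}$. For $k\in\Omega$, define $u_k,v_k$ by (2) with $\gamma_k$ satisfying (5). Otherwise put $u_k=x_k$ and $v_k=y_k$. In both cases let

$$x_{k+1}=\alpha_kx_k+\sum_{i=1}^p\alpha_k^iU_i(u_k),\qquad y_{k+1}=\alpha_ky_k+\sum_{j=1}^r\beta_k^jT_j(v_k).\tag{9}$$

The weights are nonnegative, and $\sum_i\alpha_k^i=\sum_j\beta_k^j=1-\alpha_k=:\beta_k$.

In *Parallel Algorithm 2*, every pair $(i,j)$ is called *active* at every step. In *Cyclic Algorithm 2*, the only pair active at step $k$ is $(k\bmod p+1,\ k\bmod r+1)$, and its two weights equal $\beta_k$. We assume that, for some $\delta>0$,

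$$\alpha_k,\ \alpha_k^i,\ \beta_k^j\ge\delta\quad\text{whenever $(i,j)$ is active at step $k$.}\tag{10}$$

Up to finitely many initial steps, this is the condition on the weights in [13].

An *active pair* is one that is active at some step. It is then active at least once in any $pr$ consecutive steps. Every $i$ and every $j$ occurs in an active pair.

Put $G(x,y)=Ax-By$ and $W_{ij}(x,y)=(U_ix,T_jy)$, and write

$$z_k=(x_k,y_k),\quad w_k=(u_k,v_k),\quad g_k=G^*Gz_k,\quad\nu_k=\|Gz_k\|,\quad d_k=\|w_k-z_k\|.$$

For $k\in\Omega$ we have $w_k=z_k-\gamma_kg_k$ and $\tau_k=2\nu_k^2/\|g_k\|^2$. Also, $\Sigma$ is the spectrum of $G^*G$ together with $0$.

### 3.2. Convergence Results

Fix $z^*\in\Gamma$ and let $R=\|z_0-z^*\|$.

**Lemma 3.1.** *The sequence $\|z_k-z^*\|$ is nonincreasing, $\nu_k\to0$, and*

$$\sum_k\|z_{k+1}-z_k\|^2<\infty,\qquad\sum_{k\in\Omega}\mu(\tau_k)d_k^2<\infty.$$

*Moreover, $W_{ij}w_k-z_k\to0$ along the steps at which $(i,j)$ is active.*

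*Proof.* For $z\in\ker G$ we have $\langle g_k,z_k-z\rangle=\nu_k^2$. Hence

$$\|w_k-z\|^2=\|z_k-z\|^2-\ell_k\qquad(z\in\ker G),\tag{11}$$

where $\ell_k=0$ for $k\notin\Omega$, and for $k\in\Omega$, by (5),

$$\ell_k=\gamma_k(\tau_k-\gamma_k)\|g_k\|^2\ge\mu(\tau_k)\max\{d_k^2,\,2\epsilon\nu_k^2\}.$$

Put $Q_k=\sum_i\alpha_k^i\|U_iu_k-x_k\|^2+\sum_j\beta_k^j\|T_jv_k-y_k\|^2$, so that $\|z_{k+1}-z_k\|^2\le Q_k$. By (7), (10), (11) and quasi-nonexpansiveness,

$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-\delta(\ell_k+Q_k).\tag{12}$$

This proves everything except $\nu_k\to0$. From $\nu_k^2\le R\|g_k\|$ we get

$$\tau_k\|g_k\|\le2R,\qquad\tau_k\le2R^2/\nu_k^2\qquad(k\in\Omega).\tag{13}$$

Thus $\ell_k\ge2\epsilon\nu_k^2\mu(2R^2/\nu_k^2)$ on $\Omega$. The right side is a positive nondecreasing function of $\nu_k$, and $\ell_k\to0$. So $\nu_k\to0$. □

To use demiclosedness one needs $d_k$ to be small. The next lemma shows when it can stay large.

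**Lemma 3.2.** *Suppose that $d_{k_n}\ge d>0$ for a sequence $k_1<k_2<\cdots$ with bounded differences. Then $(\Sigma,\mu)$ is of type III.*

*Proof.* Write $\tilde z_n,\tilde g_n,\tilde\nu_n$ for the terms with index $k_n$, and put $\Delta_n=\|\tilde z_{n+1}-\tilde z_n\|$. By Lemma 3.1 and the bounded differences, $\sum\Delta_n^2<\infty$. Since $d\le\tau_{k_n}\|\tilde g_n\|$, we have $d\le2R$ and

$$\|\tilde g_n\|\le2\tilde\nu_n^2/d.\tag{14}$$

Also $\tilde\nu_n(\tilde\nu_n-\tilde\nu_{n+1})\le\langle G\tilde z_n,G\tilde z_n-G\tilde z_{n+1}\rangle\le\|\tilde g_n\|\Delta_n$. Therefore

$$1-\tilde\nu_{n+1}/\tilde\nu_n\le2\Delta_n/d.\tag{15}$$

After discarding finitely many terms, we may assume $\tilde\nu_{n+1}\ge\tilde\nu_n/2$ for all $n$.

The function $\varphi(s)=\sqrt{\mu(2R^2/s^2)}$ is nondecreasing. By (13) and Lemma 3.1,

$$\sum_n\varphi(\tilde\nu_n)^2\le\sum_n\mu(\tau_{k_n})<\infty.$$

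Since $\tilde\nu_n\to0$, the nonempty intervals $(\tilde\nu_{n+1},\tilde\nu_n]$ cover $(0,\tilde\nu_1]$. By (15) and the Cauchy–Schwarz inequality,

$$\int_0^{\tilde\nu_1}\varphi(s)\frac{ds}{s}\le\sum_n\varphi(\tilde\nu_n)\frac{\max\{\tilde\nu_n-\tilde\nu_{n+1},0\}}{\tilde\nu_{n+1}}\le\frac4d\sum_n\varphi(\tilde\nu_n)\Delta_n<\infty.$$

The substitution $t=2R^2/s^2$ gives (6).

Next, put $\lambda_n'=\tilde\nu_n^2/(2R^2)$ and $\lambda_n=8\tilde\nu_n^2/d^2>\lambda_n'$. Suppose $\Sigma$ misses $(\lambda_n',\lambda_n)$. Then $(G^*G-\lambda_nI)(G^*G-\lambda_n'I)$ is positive semidefinite. Evaluating its quadratic form at $\tilde z_n-z^*$ and using (14), we obtain

$$(\lambda_n+\lambda_n')\tilde\nu_n^2\le\|\tilde g_n\|^2+\lambda_n\lambda_n'R^2\le\lambda_n\tilde\nu_n^2,$$

which is impossible. So $\Sigma$ meets each of these intervals.

Given $0<s<\lambda_1$, take the first $n$ with $\lambda_n\le s$. Then $\lambda_n>s/4$, and hence $\lambda_n'>sd^2/(64R^2)$. Thus $\Sigma$ is thick. □

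**Theorem 3.3.** *Let $\{z_k\}$ be generated by either algorithm. Then $\omega_w(z_k)$ is a weak continuum in $\ker G$ that contains at most one solution of (1). Moreover:*

*(i) In types I and II it contains exactly one solution. If, in addition, some $U_i$ and some $T_j$ are semi-compact, then $\{z_k\}$ converges strongly to that solution.*

*(ii) In type I, $\{z_k\}$ converges weakly to a solution.*

*Proof.* By Lemmas 3.1 and 2.4, $\omega_w(z_k)$ is a weak continuum in $\ker G$. For $z,z'\in\Gamma$, both $\|z_k-z\|$ and $\|z_k-z'\|$ converge, and hence so does $\langle z_k,z-z'\rangle$. If $z$ and $z'$ are both weak cluster points, it follows that $z=z'$.

(i) By Lemma 3.2, $\liminf_k\max_{0\le m<pr}d_{k+m}=0$. Choose $k_n\to\infty$ along which this maximum tends to $0$ and $z_{k_n}\rightharpoonup\bar z=(\bar x,\bar y)$. Given an active pair $(i,j)$, choose $l_n\in[k_n,k_n+pr)$ at which it is active. Lemma 3.1 gives

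$$w_{l_n}-z_{k_n}\to0,\qquad W_{ij}w_{l_n}-w_{l_n}\to0.$$

By demiclosedness, $W_{ij}\bar z=\bar z$. Thus $\bar z\in\Gamma$.

If $U_i$ is semi-compact, every subsequence of $\{u_{l_n}\}$ has a further subsequence converging strongly to $\bar x$. Hence $x_{k_n}\to\bar x$. A semi-compact $T_j$ gives $y_{k_n}\to\bar y$ in the same way. Since $\|z_k-\bar z\|$ is nonincreasing, $z_k\to\bar z$.

(ii) This part is the standard argument. If $\Sigma$ misses $(0,\lambda)$, then $\|g_k\|^2\ge\lambda\nu_k^2$, so $\tau_k\le2/\lambda$. In type I we therefore have $\inf_{k\in\Omega}\mu(\tau_k)>0$, and $d_k\to0$ by Lemma 3.1. The proof of (i) now applies to every weakly convergent subsequence. □

The next result holds in all three types. Its proof adapts the argument of Opial [11].

**Theorem 3.4.** *Let all $U_i$ and $T_j$ be $L$-Lipschitz, where $L\ge1$. For either algorithm, every $\bar z\in\omega_w(z_k)$ and every active pair $(i,j)$,*

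$$\|W_{ij}\bar z-\bar z\|\le2\sqrt{\frac{L^2-1}{L^2+3}}\ \operatorname{dist}(z_0,\Gamma).\tag{16}$$

*In particular, if the mappings are nonexpansive, then $\{z_k\}$ converges weakly to a solution.*

*Proof.* Since $z_{k+1}-z_k\to0$, we can choose steps $k_n\to\infty$ at which $(i,j)$ is active, such that $z_{k_n}\rightharpoonup\bar z$ and $\|z_{k_n}-\bar z\|$ has a limit $a$. Put $\Delta=\|W_{ij}\bar z-\bar z\|$. As $\bar z\in\ker G$, Lemma 3.1 and (11) give

$$a^2+\Delta^2=\lim_n\|z_{k_n}-W_{ij}\bar z\|^2=\lim_n\|W_{ij}w_{k_n}-W_{ij}\bar z\|^2\le L^2a^2.$$

Also $a^2+\|\bar z-z^*\|^2=\lim_n\|z_{k_n}-z^*\|^2\le R^2$, and $\Delta\le2\|\bar z-z^*\|$ by quasi-nonexpansiveness. Hence

$$\Delta^2\le(L^2-1)(R^2-\Delta^2/4).$$

Rearranging and taking the infimum over $z^*\in\Gamma$ proves (16). For $L=1$, all weak cluster points are solutions, and by Theorem 3.3 there is only one. □

### 3.3. Counterexamples

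In this subsection $H_1=H_2=H$, $B=A$ and $\dim\ker A=\infty$. Put $D=2A^*A$, whose spectrum is $\Sigma$. We fix arbitrary $\epsilon$, $\mu$, $p$, $r$, one of the two algorithms, and weights satisfying (10).

Given $U:H\to H$ and $x_0\in H$, we take

$$U_i=U,\qquad T_j(y)=-U(-y),\qquad y_0=-x_0.$$

The mappings $T_j$ inherit all properties of $U$ considered below. If $F(U)=\{0\}$, then $\Gamma=\{(0,0)\}$. By induction $y_k=-x_k$, and the algorithm becomes

$$u_k=x_k-\gamma_kDx_k,\qquad x_{k+1}=\alpha_kx_k+\beta_kU(u_k),\qquad\tau_k=\frac{2\langle Dx_k,x_k\rangle}{\|Dx_k\|^2}.\tag{17}$$

We use any stepsizes with

$$(1-2\mu(\tau_k))\tau_k\le\gamma_k<(1-\mu(\tau_k))\tau_k.\tag{18}$$

For rule (4), one such choice is $\gamma_k=\tau_k-2\epsilon$.

**Theorem 3.5.** *Let $L>1$, and let $K\subset\ker A$ be a weak continuum such that $\ker A\cap K^\perp$ is infinite-dimensional. Assume either that $(\Sigma,\mu)$ is of type III, or that it is of type II and $0\in K$. Then there are $x_0\in H$ and an $L$-Lipschitz quasi-nonexpansive mapping $U:H\to H$ with the following properties.*

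*(i) $F(U)=\{0\}$, and $U-I$ is demiclosed at the origin.*

*(ii) For every choice of stepsizes in (18), we have $Ax_k\ne By_k$ and (5) for all $k$, and*

$$\omega_w(z_k)=\{(c,-c):c\in K\}.$$

*(iii) In type III there is $\kappa>0$ with $\|x-Ux\|\ge\kappa\|x\|$ for all $x$. In particular, $U$ is semi-compact.*

*(iv) If $\|c\|\le\frac12$ on $K$, then $\|x_0\|\le L$ and $\|x_k\|,\|u_k\|\ge1$ for all $k$.*

Prescribing a slowly moving orbit and extending by Lemma 2.2 is the method of [6], and the use of the Gaussian curve comes from [1]. Here we add a small component outside $\ker A$. The step (2) nearly reflects this component, and $U$ moves it back.

*Proof.* Replacing $U$ by $tU(\cdot/t)$ and $x_0$ by $tx_0$ scales the orbit and leaves $\tau_k$ unchanged. So we may assume $\|c\|\le\frac12$ on $K$.

In type III, let $q$ be a thickness constant of $\Sigma$. In type II, put $q=1$. Let $\theta\in(0,\frac12]$ be small; the finitely many conditions imposed on it below depend only on $\delta$, $L$ and $q$. The constants $C_0$, $C_1$ and those in $O(\cdot)$ are absolute. Put $X=\ker A$ and $Y=X^\perp$.

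*Step 1. Spectral data.* Take $\{c_n\}$ from Lemma 2.4, with $o=0$ in type II. We choose $\lambda_n\in\Sigma\setminus\{0\}$, nonincreasing and tending to $0$, such that

$$\lambda_0<\frac1{2\epsilon},\qquad\sum_{n\ge0}m_n\le\theta,\quad\text{where }m_n=\sqrt{\mu(1/\lambda_n)}.\tag{19}$$

In type III, take $\lambda_{n+1}\in\Sigma\cap[q\lambda_n/4,\lambda_n/4]$. Then

$$\sum_nm_n\le\frac1{\log4}\int_{1/(4\lambda_0)}^\infty\sqrt{\mu(t)}\,\frac{dt}t,$$

so (19) holds when $\lambda_0$ is small.

In type II, $0$ is an accumulation point of $\Sigma$ and $\mu(t)\to0$ as $t\to\infty$. Take $\lambda_n$ constant on each block of $\{c_n\}$, starting below $1/(2\epsilon)$ and decreasing by a factor of at least $4$ between blocks. Choose the value on the $j$th block ($j\ge1$) so small that this block contributes at most $2^{-j}\theta$ to $\sum m_n$.

Call $n$ *ordinary* if $\lambda_{n+1}\ge q\lambda_n/4$. In type III every $n$ is ordinary. In type II, if $n$ is not ordinary, then $c_n=c_{n+1}=0$.

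Choose a unit vector $f_n\in Y$ in the spectral subspace of $D$ for $(\lambda_n/2,2\lambda_n)$, with $f_{n+1}=f_n$ when $\lambda_{n+1}=\lambda_n$. In the other case the two intervals are disjoint, so $f_{n+1}\perp f_n$.

*Step 2. Two curves.* Place the curve $e$ of Example 2.1 in $X\cap K^\perp$. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $s\in[n,n+1]$ and $t=\chi(s-n)$, put

$$c(s)=(1-t)c_n+tc_{n+1},\qquad f(s)=\frac{(1-t)f_n+tf_{n+1}}{\|(1-t)f_n+tf_{n+1}\|},$$

$$\zeta(s)=c(s)+\sqrt{1-\|c(s)\|^2}\,e(s).$$

The denominator is at least $1/\sqrt2$, and $\|c(s)\|\le\frac12$. So $\zeta$ and $f$ are smooth curves of unit vectors in $X$ and $Y$, with first and second derivatives bounded by an absolute constant $C_0$.

For unit vectors $v,v'$ and $a,a'\ge0$ we have $\|av-a'v'\|^2\ge aa'\|v-v'\|^2$. Hence (8) yields

$$\|\rho\zeta(s)-\rho'\zeta(s')\|\ge\tfrac{\sqrt3}2\min\{1,|s-s'|\}\qquad(\rho,\rho'\ge1).\tag{20}$$

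*Step 3. The orbit.* Let $h$ be affine on each $[n,n+1]$, with $h(0)=m_0$ and $h(n+1)=m_n$. It is positive, nonincreasing and $\theta$-Lipschitz, and $\int_0^\infty h\le2\theta$. Define

$$s_0=0,\qquad h_k=h(s_k),\qquad s_{k+1}=s_k+\beta_kh_k,\qquad n(k)=\lfloor s_k\rfloor.$$

Since $\beta_k\ge\delta$, we have $s_k\to\infty$. The increments are less than $1$, so $n(k)$ takes every nonnegative integer value. Moreover,

$$m_{n(k)}\le h_k\le\theta,\qquad0\le h_k-h_{k+1}\le\theta h_k,\qquad\sum_k\beta_kh_k^2\le4\theta.\tag{21}$$

The last bound follows from $\beta_kh_k^2\le2h_{k+1}(s_{k+1}-s_k)\le2\int_{s_k}^{s_{k+1}}h$.

Let $\Lambda=(C_0+1)^2+8$, assume $8\Lambda\theta\le1$, and put

$$\rho_k=\prod_{l\ge k}(1-\Lambda\beta_lh_l^2)^{-1/2}.$$

Then $\rho_k\downarrow1$, $\rho_0^2\le(1-4\Lambda\theta)^{-1}\le2$, and $\rho_k-\rho_{k+1}\le\Lambda\beta_kh_k^2\rho_k$. Define

$$b_k=\rho_k\zeta(s_k),\qquad a_k=\theta\rho_kf(s_k),\qquad x_k=b_k+a_k.$$

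For small $\theta$ we have $\|x_0\|\le L$. Define $\hat b_k$ and $\hat a_k$ by

$$b_{k+1}=\alpha_kb_k+\beta_k\hat b_k,\qquad a_{k+1}=\alpha_ka_k+\beta_k\hat a_k.$$

We have $\|\hat b_k-b_k\|=\|b_{k+1}-b_k\|/\beta_k\le(C_0h_k+\Lambda h_k^2)\rho_k$. By (7),

$$\|\hat b_k\|^2=(1-\Lambda h_k^2)\|b_k\|^2+\alpha_k\|\hat b_k-b_k\|^2.$$

Therefore

$$\|\hat b_k-b_k\|\le(C_0+1)h_k\|b_k\|,\qquad\|\hat b_k\|^2\le(1-8h_k^2)\|b_k\|^2.\tag{22}$$

The same calculation gives (22) with $a$ in place of $b$.

By Taylor's formula, $\hat b_k-b_k=\rho_kh_k\zeta'(s_k)+O(h_k^2)$. Also $\hat a_k-a_k$ and $a_{k+1}-a_k$ are $O(\theta h_k)$. By (21), each of the sequences $\{\hat b_k-b_k\}$ and $\{\hat a_k\}$ thus has terms of size $O(\theta)$, and consecutive differences of size

$$O(\theta h_k)=O\big(\theta\delta^{-1}(s_{k+1}-s_k)\big).$$

So its $k$th and $l$th terms differ by $O(\theta\delta^{-1}\min\{1,|s_k-s_l|\})$. By (20), $\|b_k\|\ge1$ and Lemma 2.2, there are $\eta$-Lipschitz mappings $E:X\to X$ and $J:X\to Y$, where $\eta=C_1\theta/\delta$, with

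$$E0=0,\qquad J0=0,\qquad Eb_k=\hat b_k-b_k,\qquad Jb_k=\hat a_k.$$

We require $\eta\le\frac12$ and $1+8\eta\le L$.

*Step 4. The near reflection.* Let $n=n(k)$. We have $Dx_k=Da_k\ne0$, and $a_k$ lies in the spectral subspace for $(\lambda_{n+1}/2,2\lambda_n)$. So the number $\tau_k$ in (17) satisfies

$$\tau_k\ge1/\lambda_n>2\epsilon,\qquad\mu(\tau_k)\le m_n^2\le h_k^2\le\tfrac14.$$

Every $\gamma_k$ in (18) is therefore at least $\tau_k/2>\epsilon$, and so satisfies (5).

Let $S_k$ be the set of vectors $a=a_k-\gamma_kDa_k$ with $\gamma_k$ as in (18). For such $a$,

$$\|a\|^2=\|a_k\|^2-\gamma_k(\tau_k-\gamma_k)\|Da_k\|^2.$$

Since $\gamma_k(\tau_k-\gamma_k)\le2h_k^2\tau_k^2$ and $\tau_k\|Da_k\|\le2\|a_k\|$, we obtain from (22)

$$\|\hat a_k\|^2\le(1-8h_k^2)\|a_k\|^2\le\|a\|^2\le\|a_k\|^2\qquad(a\in S_k).\tag{23}$$

If $n$ is ordinary, then also

$$\|a-a_k\|\ge\frac{\langle Da_k,a_k\rangle}{\|Da_k\|}\ge\frac{\lambda_{n+1}}{4\lambda_n}\|a_k\|\ge\frac q{16}\|a_k\|.$$

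We require $(C_0+1)\theta\le q/32$. Then (22) gives

$$\|a-\hat a_k\|\ge q\theta/32\qquad(a\in S_k,\ n(k)\text{ ordinary}).\tag{24}$$

*Step 5. The mapping.* For $b\in X$ and $a\in Y$, put

$$V(b+a)=P_{\|b\|}(b+Eb)+P_{\|a\|}(Jb).$$

Then $\|Vx\|\le\|x\|$. Compare the values at $b+a$ and $b'+a'$. Their $X$-components differ by at most $(1+6\eta)\|b-b'\|$, by Lemma 2.3. Their $Y$-components differ by at most $\eta\|b-b'\|+\|a-a'\|$. Hence $V$ is $(1+7\eta)$-Lipschitz.

Let $Z=\{0\}\cup\bigcup_k(b_k+S_k)$, and define

$$Ux=(I-P_{\eta\operatorname{dist}(x,Z)})(Vx).$$

This mapping is $(1+8\eta)$-Lipschitz and agrees with $V$ on $Z$. Since $\operatorname{dist}(x,Z)\le\|x\|$, we have $\|Ux\|\le\|x\|-\eta\operatorname{dist}(x,Z)$. Consequently,

$$\|Ux\|\le\|x\|,\qquad\|x-Ux\|\ge\eta\operatorname{dist}(x,Z).\tag{25}$$

By (22) and (23), $U(b_k+a)=\hat b_k+\hat a_k$ for every $a\in S_k$. By induction, (17) generates exactly the sequence $\{x_k\}$ of Step 3, whatever stepsizes are chosen in (18). The $X$-component of both $x_k$ and $u_k$ is $b_k$, so (iv) holds.

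The spectral projections of $D$ for $(0,2\lambda_n)$ tend strongly to $0$. Hence $a_k\rightharpoonup0$, and any choice of points from $S_k$ tends weakly to $0$ as $k\to\infty$. Also $\rho_k\to1$, $e(s_k)\rightharpoonup0$ and $c_{n+1}-c_n\rightharpoonup0$. It follows that $x_k-c_{n(k)}\rightharpoonup0$. Thus $\omega_w(x_k)=K$, which proves (ii).

*Step 6. Fixed points and demiclosedness.* Let $\xi_l\rightharpoonup\xi$ and $\xi_l-U\xi_l\to0$. We show that $\xi=0$.

By (25) and Lipschitz continuity, we may assume $\xi_l\in Z$. If $\xi_l=0$ infinitely often, we are done. Otherwise $\xi_l\in b_{k_l}+S_{k_l}$ for large $l$. Since

$$\|\xi_l-U\xi_l\|\ge\|b_{k_l}-\hat b_{k_l}\|$$

and $b_k\ne\hat b_k$ for every $k$ by (22), we have $k_l\to\infty$. By (24), $n(k_l)$ is not ordinary for large $l$. Hence $c(s_{k_l})=0$, and so $\xi_l\rightharpoonup0$, as required.

Applied to constant sequences, this gives $F(U)=\{0\}$. So (i) holds, and $U$ is quasi-nonexpansive by (25).

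In type III, (24) holds for all $k$, and $\|w\|\le2$ on $Z$. Thus $\|w-Uw\|\ge\kappa_0\|w\|$ on $Z$, where $\kappa_0=q\theta/64$. For $x\in H$ and $w\in Z$, it follows that

$$\kappa_0\|x\|\le\|x-Ux\|+(1+L+\kappa_0)\|x-w\|.$$

Taking the infimum over $w$ and using (25) proves (iii). □

**Theorem 3.6.** *In the setting of this subsection, let $(\Sigma,\mu)$ be of type III and let $L>1$. Then the constant in (16) cannot be decreased, even for weakly convergent sequences and semi-compact mappings.*

*Proof.* Take a unit vector $e_0\in\ker A$ and $L_0\in(1,L)$. Apply Theorem 3.5 to the restriction of $A$ to $e_0^\perp$, with $K=\{0\}$ and constant $L_0$. This gives $U$, $x_0$ and $\kappa$.

Put $\sigma=\sqrt{L^2-L_0^2}$ and $t_+=\max\{t,0\}$. For $t\in\mathbb R$, $s\ge0$ and $x\perp e_0$, define

$$\phi(t,s)=\max\{-t_+,\min\{t_+,\sigma(s-\tfrac12)\}\},\qquad\widetilde U(te_0+x)=\phi(t,\|x\|)e_0+Ux.$$

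Since $|\phi(t,s)-\phi(t',s')|\le\max\{|t-t'|,\sigma|s-s'|\}$, the mapping $\widetilde U$ is $L$-Lipschitz. We also have $|\phi(t,s)|\le|t|$ and $|t-\phi(t,s)|\ge|t|-\sigma s$. So for $\xi=te_0+x$,

$$\|\widetilde U\xi\|\le\|\xi\|,\qquad\|\xi-\widetilde U\xi\|\ge\max\{\kappa\|x\|,\ |t|-\sigma\|x\|\}.$$

In particular, $\xi_l-\widetilde U\xi_l\to0$ implies $\xi_l\to0$. Hence $F(\widetilde U)=\{0\}$, the mapping $\widetilde U$ is quasi-nonexpansive and semi-compact, and $\widetilde U-I$ is demiclosed at the origin.

Run (17) with $\widetilde U$ from $\frac\sigma2e_0+x_0$, using stepsizes in (18). We have $\phi(\frac\sigma2,s)=\frac\sigma2$ for $s\ge1$. So by Theorem 3.5(iv), the iterates are $\frac\sigma2e_0+x_k$. They converge weakly to $\bar x=\frac\sigma2e_0$, and $\widetilde U\bar x=-\bar x$. For $\bar z=(\bar x,-\bar x)$ we obtain

$$\frac{\|W_{ij}\bar z-\bar z\|}{\operatorname{dist}(z_0,\Gamma)}\ge\frac{\sigma}{\sqrt{\sigma^2/4+L_0^2}}\longrightarrow2\sqrt{\frac{L^2-1}{L^2+3}}\qquad(L_0\downarrow1).\qquad□$$

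### 3.4. Consequences

**Corollary 3.7.** *Fix a compact set $\Sigma\subset[0,\infty)$ containing $0$, a margin $\mu$, a number $\epsilon>0$, and either algorithm with weights satisfying (10). Consider all sequences generated under (5), for all problems that satisfy the assumptions of this section and have this set $\Sigma$.*

*(i) All of them converge weakly if and only if $(\Sigma,\mu)$ is of type I.*

*(ii) All of them have a solution among their weak cluster points if and only if $(\Sigma,\mu)$ is not of type III.*

*(iii) All of those generated by semi-compact mappings converge strongly if and only if $(\Sigma,\mu)$ is not of type III.*

*Proof.* Sufficiency is Theorem 3.3. For necessity, take a diagonal operator $A=B$ on $\ell_2$ with infinite-dimensional kernel such that $2A^*A$ has spectrum $\Sigma$. Choose $c\in\ker A$ with $\|c\|=\frac12$. For (i), apply Theorem 3.5 with the segment $K=[0,c]$. For (ii) and (iii), apply it with $K=\{c\}$; then $x_k\rightharpoonup c\ne0$, while $\|x_k\|\ge1$. □

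**Example 3.8.** Let $B=A$ be compact, with infinite-dimensional kernel and positive singular values $\sigma_n\downarrow0$. Then $\Sigma$ is thick exactly when $\inf_n\sigma_{n+1}/\sigma_n>0$.

Under rule (4), weak convergence to a non-solution can occur for $\sigma_n=1/n$ and for $\sigma_n=2^{-n}$. It cannot occur for $\sigma_n=1/n!$, although there the weak limit may fail to exist.

If $\Sigma$ is thick and $\mu(t)=(\log t)^{-b}$ for large $t$, where $b>0$, then weak convergence to a non-solution can occur if and only if $b>2$.

**Remark 3.9.** *(Relationship to the work of Zhao and He)* Theorem 3.5 disproves Theorems 3.4 and 3.6 of [13] for all $p$ and $r$. Taking $\epsilon$ smaller does not help, since stepsizes that satisfy (4) also satisfy it for every smaller $\epsilon$. The proofs in [13] infer from (4) that $\{\gamma_k\}$ is bounded, whereas $\gamma_k\to\infty$ in our examples.

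The two statements remain true when $A(H_1)+B(H_2)$ is closed, by Theorem 3.3. This includes finite-dimensional problems and the case $B=I$. By Theorem 3.4, they also remain true for nonexpansive mappings, and hence for projections and resolvents.

**Remark 3.10.** Algorithms 1 of [13] do converge weakly to a solution, for every margin. For them, (12) holds with $u_k,v_k$ in place of $x_k,y_k$ in $Q_k$. Thus $Gz_k\to0$, $z_{k+1}-w_k\to0$, and $W_{ij}w_k-w_k\to0$ along active steps.

Since $w_k-z_k\perp\ker G$, every weak cluster point of $\{z_{k+1}-z_k\}$ lies in both $\ker G$ and $(\ker G)^\perp$. So $z_{k+1}-z_k\rightharpoonup0$. If $z_{k_n}\rightharpoonup\bar z$, then $w_{k_n+m}\rightharpoonup\bar z$ for each fixed $m\ge0$, and demiclosedness gives $\bar z\in\Gamma$. Uniqueness of $\bar z$ follows as in Theorem 3.3.

On the type III problems of Theorem 3.5, property (iii) then forces Algorithms 1 to converge strongly to the solution. Algorithms 2, with the same data and the same stepsize rule, can converge weakly to a non-solution.

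## References

[1] H.H. Bauschke and T.T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

[3] A. Cegielski, S. Reich and R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, Optimization 69 (2020) 605–636.

[4] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[5] Y. Censor and A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587–600.

[6] A. Genel and J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975) 81–86.

[7] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004) 35–61.

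[8] G. López, V. Martín-Márquez, F. Wang and H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012) 085004.

[9] A. Moudafi, Alternating CQ-algorithm for convex feasibility and split fixed-point problems, J. Nonlinear Convex Anal. 15 (2014) 809–818.

[10] A. Moudafi and E. Al-Shemas, Simultaneous iterative methods for split equality problems and application, Trans. Math. Program. Appl. 1 (2013) 1–11.

[11] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591–597.

[12] F.A. Valentine, A Lipschitz condition preserving extension for a vector function, Amer. J. Math. 67 (1945) 83–93.

[13] J. Zhao and S. He, Solving the general split common fixed-point problem of quasi-nonexpansive mappings without prior knowledge of operator norms, Filomat 31 (2017) 559–573.
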